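# Optimal Rates for the Stable Selection of Minimal Solutions in Set Optimization with a Finite-Dimensional Image Space

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how stably an exact minimal solution of a set optimization problem can be chosen in the image space. The problems considered are closed collections of compact values in a fixed ball of $\mathbb R^d$, $d\ge2$, compared by the lower set relation of a closed, convex, pointed cone with nonempty interior. No deterministic choice is stable on this class. For random choices, the least worst-case mean Hausdorff distance between the solutions chosen for two $\varepsilon$-close problems has exact order $(\varepsilon\log(1/\varepsilon))^{1/d}$. For convex values, the exact order is $(\varepsilon\log(1/\varepsilon))^{2/(d+1)}$. The choices attaining these orders depend on $\varepsilon$. In each class, one random scalarization attains the order for all $\varepsilon$ up to a logarithmic factor, and it reaches every neighbourhood of every minimal solution with positive probability. For convex problems and $d\ge4$, the exact order is $\varepsilon^{2/(d+1)}$, and an explicit deterministic scalarization attains it.

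**Keywords** Set optimization · Minimal solutions · Stability · Random scalarization · Hausdorff distance

**Mathematics Subject Classification** 49J53 · 90C29 · 90C31

## 1 Introduction

In set optimization, as formulated by Kuroiwa [1], the values of a set-valued objective map are compared through an order relation between sets. The lower relation, used here, models optimistic decisions in uncertain multiobjective problems [2]. Since feasible regions are usually discretized or known only approximately, one needs to know what the solutions of a perturbed problem say about those of the original one.

Gutiérrez, Miglierina, Molho and Novo [3] studied this question in the image space. Under continuity, compactness and domination assumptions, they proved that minimal solutions are limits of minimal solutions of perturbed problems (internal stability), and that limits of weakly minimal solutions are weakly minimal (external stability). The two results concern different notions of solution. Hence, they do not tell us which solution of a perturbed problem to take in order to be close to a minimal solution of the original problem, nor how close we can be. The same authors asked what the convexity notions of [4] contribute to internal stability, in view of the results known in vector optimization [5,6].

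Later works obtained semicontinuity and convergence of solution sets under assumptions such as strict quasiconvexity or converse properties (see, e.g., [7–10]). In particular, [9] contains an internal stability theorem under generalized quasiconvexity. These results are qualitative. In vector optimization, Hölder estimates are available under growth conditions on the problem [11], and almost every weighted sum has at most one optimal objective vector [12].

In the present work, we consider all rules that assign an exact minimal solution to each problem, and we find the best stability that such a rule can have. We assume that the image space is $\mathbb R^d$ with $d\ge2$, that the ordering cone is pointed and has nonempty interior, and that the values are compact, lie in a fixed ball and form a closed collection. The decision space is arbitrary. An elementary example excludes deterministic rules, so we allow a rule to use a random seed, common to all problems. The best worst-case bound on the mean distance between the solutions chosen for two $\varepsilon$-close problems then has the following exact order (Corollary 5.1).

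| Class of problems | Exact order as $\varepsilon\to0$ | Attained by |
|---|---|---|
| arbitrary values | $(\varepsilon\log(1/\varepsilon))^{1/d}$ | a random rule depending on $\varepsilon$ |
| convex values | $(\varepsilon\log(1/\varepsilon))^{2/(d+1)}$ | a random rule depending on $\varepsilon$ |
| convex problems, $d\ge4$ | $\varepsilon^{2/(d+1)}$ | one deterministic rule |

In each of the first two classes, one random scalarization works for all $\varepsilon$, with $\log^3$ in place of $\log$. For any given problem, almost surely, its minimizers converge to a minimal solution along every convergent sequence of perturbations. The law of this solution has the closure of the whole solution collection as its support. Thus, external and internal stability hold together for minimal solutions. The third row gives a quantitative answer to the convexity question of [3]. For convex problems with $d=2,3$, we obtain the exponent $2/(d+1)$, but a logarithmic gap remains.

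Several tools come from other areas. Isolating a minimizer by random weights is an idea of [13]. Our random choice of a reference point follows the exponential mechanism [14], realized by exponential clocks as in [15]. A logarithmic lower bound for the approximate maximization of a scalar function was proved in [16]; ours is related to it, but concerns exact minimal elements. The way we measure convex sets from an outer sphere goes back to [17], and the exponent $(d+1)/2$ is familiar from stability estimates in convex geometry [18].

Section 2 describes the setting. Section 3 constructs the random scalarization and proves external stability. Section 4 deals with internal stability and convex problems. Section 5 contains the lower bounds.

## 2 Preliminaries and Notations

Let $d\ge2$, let $|\cdot|$ be the Euclidean norm of $\mathbb R^d$ and let $\mathbb B$ be its closed unit ball. Let $K\subset\mathbb R^d$ be a closed, convex and pointed cone with nonempty interior. We fix $k_0$ such that $k_0+\mathbb B\subset K$.

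The letter $c$ denotes positive constants that depend only on $d$ and $K$ and may change at each occurrence. We write $a\asymp b$ iff $a\le cb$ and $b\le ca$.

### 2.1 Problems in the Image Space

For nonempty subsets of a metric space, the excess and the Hausdorff distance are
$$e(B,C):=\sup_{y\in B}\operatorname{dist}(y,C),\qquad h(B,C):=\max\{e(B,C),e(C,B)\}.$$
The lower set relation is defined by $B\lesssim^l C$ iff $C\subset B+K$. It does not distinguish a set from its conical extension, so we work in
$$\mathcal U:=\{C+K:\ \emptyset\ne C\subset\mathbb B,\ C\text{ compact}\},\qquad \mathcal U_c:=\{B\in\mathcal U:\ B\text{ convex}\}.$$
The space $(\mathcal U,h)$ is a $1$-Lipschitz image of the space of nonempty compact subsets of $\mathbb B$. Hence, it is compact and has diameter at most $2$. The subset $\mathcal U_c$ is closed. For $B,C\in\mathcal U$, the excess $e(B,C)$ is attained on $B\cap\mathbb B$, because $\operatorname{dist}(y+k,C)\le\operatorname{dist}(y,C)$ for all $k\in K$.

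We treat the two classes together. Throughout the paper,
$$(\mathcal C,\kappa)\quad\text{denotes either}\quad(\mathcal U,\ d)\quad\text{or}\quad\Big(\mathcal U_c,\ \frac{d+1}2\Big).$$
In both cases $\kappa\ge3/2$.

A *problem* in $\mathcal C$ is a nonempty closed collection $\mathcal G\subset\mathcal C$. Its *$l$-minimal solutions* are its maximal elements for inclusion, and they form the collection $l\text{-Min}(\mathcal G)$. We denote by $\mathfrak P(\mathcal C)$ the class of these problems, and by $H(\mathcal G,\mathcal G')$ their Hausdorff distance as subsets of $(\mathcal C,h)$.

A problem $\mathcal G\in\mathfrak P(\mathcal U_c)$ is *convex* iff for all $B,C\in\mathcal G$ there exists $E\in\mathcal G$ with $\frac12(B+C)\subset E$. The class of convex problems is denoted by $\mathfrak P_{\rm cvx}$.

**Remark 2.1** Let $X$ be a metric space and let $F:X\rightrightarrows\mathbb R^d$ be Hausdorff continuous, with nonempty compact values in $\mathbb B$. Each nonempty compact feasible set $A$ defines the problem
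$$\mathcal F_A:=\{F(x)+K:x\in A\}.$$
For such sets, $h(A_n,A)\to0$ implies $H(\mathcal F_{A_n},\mathcal F_A)\to0$. If $F$ is $L$-Lipschitz, then $H(\mathcal F_A,\mathcal F_{A'})\le L\,h(A,A')$. The problem $\mathcal F_A$ is convex whenever $A$ is a convex subset of a normed space and $F$ is $K$-convex, i.e.,
$$\lambda F(x)+(1-\lambda)F(x')\subset F(\lambda x+(1-\lambda)x')+K,\qquad\forall\,x,x'\in A,\ \lambda\in[0,1].$$

### 2.2 Solution Rules

No deterministic concept of exact solution is both externally and internally stable, even if it may keep several solutions.

**Example 2.1** For $|u|=1$, let $\mathcal G_u:=\{u+K,-u+K\}$. Its two elements are distinct, since $K$ is pointed. Suppose that $\emptyset\ne\mathcal M(\mathcal G_u)\subset l\text{-Min}(\mathcal G_u)$, and that $\mathcal M(\mathcal G_{u_n})$ converges to $\mathcal M(\mathcal G_u)$ in the Kuratowski–Painlevé sense whenever $u_n\to u$. The set
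$$\{u:\ u+K\in\mathcal M(\mathcal G_u)\}$$
is closed by the upper convergence and open by the lower convergence. It contains $-k_0/|k_0|$ but not $k_0/|k_0|$. This contradicts the connectedness of the sphere.

**Definition 2.1** A *solution rule* $S$ on a class $\mathfrak P$ of problems is a family of random elements $S(\mathcal G)$ of $\mathcal U$, $\mathcal G\in\mathfrak P$, defined on one probability space, such that $S(\mathcal G)\in l\text{-Min}(\mathcal G)$. The *optimal modulus of stability* of $\mathfrak P$ is
$$\omega(\mathfrak P,\varepsilon):=\inf_S\ \sup\big\{\mathbb E\,h(S(\mathcal G),S(\mathcal G')):\ \mathcal G,\mathcal G'\in\mathfrak P,\ H(\mathcal G,\mathcal G')\le\varepsilon\big\}.$$

### 2.3 Monotone Scalarizations

A function $\Phi:\mathcal C\to\mathbb R$ is *$L$-monotone* iff
$$\Phi(C)-\Phi(B)\le L\,e(B,C),\qquad\forall\,B,C\in\mathcal C.$$
Such a function is $L$-Lipschitz, and $B\subset C$ implies $\Phi(C)\le\Phi(B)$. It is *strictly* $L$-monotone iff, in addition, $B\subsetneq C$ implies $\Phi(C)<\Phi(B)$. In that case, $\Phi$ attains its minimum on each problem, and all its minimizers are $l$-minimal.

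The functions $\operatorname{dist}(y,\cdot)$ and $e(Z,\cdot)$, for $y\in\mathbb R^d$ and $Z\in\mathcal C$, are $1$-monotone. The function
$$V(B):=\frac1{\operatorname{vol}\mathbb B}\int_{\mathbb B}\operatorname{dist}(y,B)\,dy$$
is strictly $1$-monotone, because $B\subsetneq C$ implies that some point of $C\cap\mathbb B$ is not in $B$.

For a continuous $\Phi$ and $\eta\ge0$, an *$\eta$-minimizer* on $\mathcal G$ is an element $B\in\mathcal G$ with $\Phi(B)\le\min_{\mathcal G}\Phi+\eta$. We denote by $D_\Phi(\mathcal G,\eta)$ the diameter of the set of $\eta$-minimizers.

**Lemma 2.1** *Let $\Phi$ be $L$-Lipschitz on $\mathcal C$ and let $\mathcal G,\mathcal G'\in\mathfrak P(\mathcal C)$ satisfy $H(\mathcal G,\mathcal G')\le\varepsilon$. If $B$ and $B'$ minimize $\Phi$ on $\mathcal G$ and $\mathcal G'$, respectively, then*
$$h(B,B')\le\varepsilon+D_\Phi(\mathcal G,2L\varepsilon).$$

*Proof* We have $\Phi(B')\le\Phi(B)+L\varepsilon$. Take $C\in\mathcal G$ with $h(C,B')\le\varepsilon$. Then $\Phi(C)\le\Phi(B)+2L\varepsilon$, and so $h(B,C)\le D_\Phi(\mathcal G,2L\varepsilon)$. □

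**Lemma 2.2** *Let $B,C\in\mathcal U_c$ and $r:=e(B,C)>0$. There exist $y\in\mathbb B$ and a unit vector $u$ such that every point $p=y+su+z$, with $s\ge0$ and $z\perp u$, satisfies*
$$\operatorname{dist}(p,C)\ge s+r,\qquad \operatorname{dist}(p,B)^2\le s^2+|z|^2.$$

*Proof* Take $y\in B\cap\mathbb B$ with $\operatorname{dist}(y,C)=r$, and write its projection on $C$ as $y-ru$. By convexity, $\langle u,\cdot\rangle\le\langle u,y\rangle-r$ on $C$, which gives the first inequality. The second one holds since $y\in B$. □

The next lemma counts the scalar criteria needed to distinguish sets at a given resolution.

**Lemma 2.3** *For every $t\in\,]0,1]$ there exist $N\le c\,t^{1-\kappa}$ and a map $\varphi:\mathcal C\to\mathbb R^N$ with $1$-monotone components such that*
$$h(B,C)\le c\,\big(\|\varphi(B)-\varphi(C)\|_\infty+t\big),\qquad\forall\,B,C\in\mathcal C.$$

*Proof* In both cases we write $\delta:=\|\varphi(B)-\varphi(C)\|_\infty$. By symmetry, it suffices to estimate $e(B,C)$.

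1. Let $\mathcal C=\mathcal U$. Take a $t$-net $p_1,\dots,p_N$ of $\mathbb B\cap k_0^\perp$ with $N\le ct^{1-d}$, and consider the Gerstewitz functions
$$\varphi_i(B):=\min\{s\in\mathbb R:\ p_i+sk_0\in B\}.$$
They are well defined, since $k_0\in\operatorname{int}K$ and $-k_0\notin K$. They are $1$-monotone, since $B+e(B,C)k_0\subset C$.

   Write a point $y\in B\cap\mathbb B$ as $p_i+sk_0+z$ with $|z|\le t$. Then $p_i+(s+t)k_0\in y+K\subset B$. Hence, $\varphi_i(C)\le s+t+\delta$, i.e., $p_i+(s+t+\delta)k_0\in C$. Therefore, $\operatorname{dist}(y,C)\le t+(t+\delta)|k_0|$.

2. Let $\mathcal C=\mathcal U_c$. Take a $\sqrt t$-net $p_1,\dots,p_N$ of the sphere $\{|p|=3\}$ with $N\le ct^{(1-d)/2}$, and let $\varphi_i:=\operatorname{dist}(p_i,\cdot)$.

   Suppose that $r:=e(B,C)>0$, and take $y,u$ as in Lemma 2.2. The ray from $y$ in the direction $u$ meets the sphere at distance at least $2$ from $y$. Hence, some $p_i$ has the form $y+su+z$ with $s\ge1$, $z\perp u$ and $|z|^2\le t$. It follows that
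$$\delta\ge s+r-\sqrt{s^2+t}\ge r-t/2.\qquad\square$$

## 3 External Stability

In this section, we construct random scalarizations whose approximate minimizers are close to each other on any given problem.

We regard a random scalarization as a random element of the space of continuous functions on $\mathcal C$, with the uniform norm. By compactness, $D_\Phi(\mathcal G,\eta)$ is upper semicontinuous in $\Phi$. Moreover, the minimizer on $\mathcal G$ depends continuously on $\Phi$ among the functions for which it is unique. This ensures the measurability of the objects used below.

**Lemma 3.1** *Let $\varphi:\mathcal C\to\mathbb R^N$ have $1$-monotone components and let $\tau>0$. There exists a random $1$-monotone function $\Psi$ on $\mathcal C$ with the following property. For every $\mathcal G\in\mathfrak P(\mathcal C)$, every continuous $g:\mathcal C\to\mathbb R$, every $\eta\ge0$ and every integer $m\ge1$, outside an event of probability at most*
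$$\frac{2N\eta}{\tau}+6N\exp(-m),$$
*any two $\eta$-minimizers $B,C$ of $g+\Psi$ on $\mathcal G$ satisfy $\|\varphi(B)-\varphi(C)\|_\infty\le2m\tau$.*

*Proof* Take a cube $[-a,a]^N$ containing $\varphi(\mathcal C)$, and let $W$ be its intersection with $\tau\mathbb Z^N$. Let $\xi_w$, $w\in W$, be independent exponential random variables with mean $1$. Define
$$\Psi(B):=\frac1{2N}\min_{w\in W}\Big[\sum_{i=1}^N\big(\varphi_i(B)+|\varphi_i(B)-w_i|\big)+\tau\log\xi_w\Big].\tag{1}$$
Each function $s\mapsto s+|s-w_i|$ is nondecreasing and $2$-Lipschitz. Hence, $\Psi$ is $1$-monotone.

Let $\delta:=2N\eta$. We may suppose that $\delta\le\tau$, since otherwise there is nothing to prove. Put
$$T(B,w):=2Ng(B)+\sum_{i=1}^N\big(\varphi_i(B)+|\varphi_i(B)-w_i|\big),$$
$$v(w):=\min_{B\in\mathcal G}T(B,w),\qquad a_w:=\exp(-v(w)/\tau),\qquad Y_w:=v(w)+\tau\log\xi_w.$$
Then $2N\min_{\mathcal G}(g+\Psi)=\min_wY_w$. The variables $\exp(Y_w/\tau)=\xi_w/a_w$ are independent and exponential, with rates $a_w$. Thus, the minimizer $w^*$ of $Y_w$ is almost surely unique, and
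$$\mathbb P(w^*=w)=\frac{a_w}{\sum_{w'}a_{w'}}.\tag{2}$$
Moreover,
$$\mathbb P\big(Y_{w'}>Y_w+\delta,\ \forall\,w'\ne w\big)=\frac{a_w}{a_w+\exp(\delta/\tau)\sum_{w'\ne w}a_{w'}}\ge\exp(-\delta/\tau)\,\mathbb P(w^*=w).$$
By summing over $w$, we see that, with probability at least $1-\delta/\tau$,
$$Y_w>Y_{w^*}+\delta,\qquad\forall\,w\ne w^*.\tag{3}$$

Call $w\in W$ *bad* iff there exists $w'\in W$, obtained by changing one coordinate of $w$ by $\pm m\tau$, such that $v(w')\le v(w)-(m-1)\tau$. In this case $a_w\le\exp(1-m)a_{w'}$. Each $w'$ is obtained in this way from at most $2N$ points. By (2),
$$\mathbb P(w^*\text{ is bad})\le2N\exp(1-m)\le6N\exp(-m).$$

Suppose now that (3) holds and that $w^*$ is not bad. If $B$ is an $\eta$-minimizer, then
$$T(B,w)+\tau\log\xi_w\le Y_{w^*}+\delta$$
for some $w$. The left-hand side is at least $Y_w$, so (3) forces $w=w^*$. Hence, $T(B,w^*)\le v(w^*)+\tau$.

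If $|\varphi_i(B)-w_i^*|\ge m\tau$ for some $i$, move $w_i^*$ by $m\tau$ towards $\varphi_i(B)$. The resulting point $w'$ belongs to $W$, and
$$v(w')\le T(B,w')=T(B,w^*)-m\tau\le v(w^*)-(m-1)\tau,$$
a contradiction. Therefore, $\|\varphi(B)-w^*\|_\infty<m\tau$ for every $\eta$-minimizer $B$, and the assertion follows. □

**Remark 3.1** The set $W$ has exponentially many points in $N$, but its cardinality does not appear in the estimate: each point is compared with only $2N$ others. This is what leads to the optimal exponents.

We now combine all resolutions. For $j\ge1$, apply Lemma 2.3 with $t=2^{-j}$, obtaining $N_j\le c2^{j(\kappa-1)}$ criteria. Then apply Lemma 3.1 with $\tau_j:=2^{-j}/j$. Let $\Psi_j$ be the resulting random functions, taken independent.

Additive constants do not affect approximate minimizers. Hence, we subtract from each $\Psi_j$ its value at a fixed element of $\mathcal C$, so that $|\Psi_j|\le2$.

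**Proposition 3.1** *Let $g:\mathcal C\to\mathbb R$ be continuous, let $\{\lambda_j\}$ be a summable sequence of positive numbers, and let $\Phi:=g+\sum_j\lambda_j\Psi_j$. For every $\mathcal G\in\mathfrak P(\mathcal C)$, every $\eta\ge0$ and every integer $J\ge1$,*
$$\mathbb E\,D_\Phi(\mathcal G,\eta)\le c\Big(2^{-J}+\eta J\sum_{j=1}^J\frac{2^{j(\kappa-1)}}{\lambda_j}\Big).\tag{4}$$
*In particular, $\Phi$ has almost surely a unique minimizer on $\mathcal G$.*

*Proof* Let $D:=D_\Phi(\mathcal G,\eta)$ and $m:=\lceil(\kappa+1)J\rceil$. Fix $j\le J$ and condition on all $\Psi_i$ with $i\ne j$. Then $\Phi/\lambda_j$ is the sum of $\Psi_j$ and a fixed continuous function, so Lemma 3.1 applies with $\eta/\lambda_j$ in place of $\eta$. Outside its exceptional event, Lemma 2.3 gives
$$D\le c\,(2m\tau_j+2^{-j})\le r_j:=c_1\frac Jj\,2^{-j},$$
where $c_1\ge1$ depends only on $d$ and $K$. Therefore,
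$$\mathbb P(D>r_j)\le\frac{2N_j\eta}{\lambda_j\tau_j}+6N_j\exp(-m)\le c\Big(\frac{j\,2^{j\kappa}\eta}{\lambda_j}+4^{-J}\Big).\tag{5}$$

Put $r_0:=2$. Then $D\le r_0$, and $r_{j-1}\le4r_j$ for $1\le j\le J$. If $D>r_J$, the least $j$ with $D>r_j$ satisfies $D\le r_{j-1}\le4r_j$. Hence,
$$\mathbb E\,D\le r_J+4\sum_{j=1}^Jr_j\,\mathbb P(D>r_j).$$
Together with (5) and $J4^{-J}\le2^{-J}$, this proves (4). The last assertion follows by taking $\eta=0$ and letting $J\to\infty$. □

If $g$ is strictly $L$-monotone for some $L$, then $\Phi$ defines a solution rule. We let $S(\mathcal G)$ be its minimizer on $\mathcal G$ when this is unique, and a fixed element of $l\text{-Min}(\mathcal G)$ on the remaining null event.

**Theorem 3.1** *Let $0<\varepsilon\le1/2$. There exists a solution rule $S$ on $\mathfrak P(\mathcal C)$ such that*
$$\mathbb E\,h(S(\mathcal G),S(\mathcal G'))\le c\,\big(\varepsilon\log(1/\varepsilon)\big)^{1/\kappa}$$
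*for all $\mathcal G,\mathcal G'\in\mathfrak P(\mathcal C)$ with $H(\mathcal G,\mathcal G')\le\varepsilon$.*

*Proof* Let $r:=(\varepsilon\log(1/\varepsilon))^{1/\kappa}$ and let $J$ be the least positive integer with $2^{-J}\le r$. Then $2^J\le c/r$ and $J\le c\log(1/\varepsilon)$.

Take $g:=V$ and $\lambda_j:=2^{-|J-j|/4}$. The function $\Phi$ is strictly $L$-monotone for an absolute constant $L$. Since $\kappa-1\ge1/2$, the sum in (4) is at most $c2^{J(\kappa-1)}$. By Lemma 2.1 and Proposition 3.1,
$$\mathbb E\,h(S(\mathcal G),S(\mathcal G'))\le\varepsilon+c\big(r+\varepsilon\log(1/\varepsilon)\,r^{1-\kappa}\big)\le cr.\qquad\square$$

To deal with sequences of perturbations, we need a scalarization that does not depend on $\varepsilon$. Let $Z$ be a random element of $\mathcal C$ that takes each value in a countable dense set with positive probability. Let $R$ be exponential with mean $1$. We take $Z$, $R$ and the $\Psi_j$ independent, and define
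$$\Phi_*:=V+R\,e(Z,\cdot)+\sum_{j\ge1}j^{-2}\,\Psi_j.\tag{6}$$
This function is strictly $(R+3)$-monotone. The term containing $Z$ will be used in Section 4. By Proposition 3.1, applied conditionally on $(R,Z)$, the function $\Phi_*$ defines a solution rule $S_*$.

**Theorem 3.2** *The rule $S_*$ has the following properties.*

1. *If $0<\varepsilon\le1/2$ and $\mathcal G,\mathcal G'\in\mathfrak P(\mathcal C)$ satisfy $H(\mathcal G,\mathcal G')\le\varepsilon$, then*
$$\mathbb E\,h(S_*(\mathcal G),S_*(\mathcal G'))\le c\,\big(\varepsilon\log^3(1/\varepsilon)\big)^{1/\kappa}.$$
2. *Let $\mathcal G\in\mathfrak P(\mathcal C)$ and $0<\alpha<1/\kappa$. Almost surely, there exists $M<\infty$ such that, for every $\mathcal G'\in\mathfrak P(\mathcal C)$ and every minimizer $B'$ of $\Phi_*$ on $\mathcal G'$,*
$$h(S_*(\mathcal G),B')\le M\,H(\mathcal G,\mathcal G')^\alpha.$$

*Proof* 1. By (4), for all $\eta\ge0$ and $J\ge1$,
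$$\mathbb E\big[D_{\Phi_*}(\mathcal G,\eta)\mid R,Z\big]\le c\big(2^{-J}+\eta J^3\,2^{J(\kappa-1)}\big).\tag{7}$$
Take $\eta:=2(R+3)\varepsilon$ and the least positive integer $J$ with $2^{-J}\le(\varepsilon\log^3(1/\varepsilon))^{1/\kappa}$. The assertion follows from Lemma 2.1 and $\mathbb ER=1$.

2. In the same way, (7) gives $\mathbb E\,D_{\Phi_*}(\mathcal G,2^{-i})\le c(i^32^{-i})^{1/\kappa}$ for $i\ge1$. Hence,
$$\sum_{i\ge1}2^{i\alpha}D_{\Phi_*}(\mathcal G,2^{-i})<\infty$$
almost surely. Since $D_{\Phi_*}(\mathcal G,\cdot)$ is nondecreasing and bounded, on this event there exists $M'<\infty$ with $D_{\Phi_*}(\mathcal G,\eta)\le M'\eta^\alpha$ for all $\eta\ge0$. We conclude by Lemma 2.1, since $H\le2$ and $\alpha<1$. □

**Remark 3.2** The null event in part 2 depends on $\mathcal G$, but not on the perturbations. Thus, almost surely, whenever $H(\mathcal G_n,\mathcal G)\to0$, the minimizers of $\Phi_*$ on $\mathcal G_n$ converge to an element of $l\text{-Min}(\mathcal G)$. Theorem 3.1 in [3] applies to general convergent sequences of solutions, and it yields only a weakly minimal limit.

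## 4 Internal Stability

We first show that $S_*$ does not neglect any part of the solution collection.

**Theorem 4.1** *Let $\mathcal G\in\mathfrak P(\mathcal C)$. The support of the law of $S_*(\mathcal G)$ is the closure of $l\text{-Min}(\mathcal G)$.*

*Proof* The support is clearly contained in this closure. Conversely, let $B_0\in l\text{-Min}(\mathcal G)$ and $r>0$. There exists $\delta>0$ such that
$$B\in\mathcal G,\quad e(B_0,B)\le3\delta\quad\Longrightarrow\quad h(B,B_0)<r.\tag{8}$$
Otherwise, compactness would give an element of $\mathcal G$ strictly containing $B_0$.

The event $\{h(Z,B_0)\le\delta,\ R\ge6/\delta\}$ has positive probability. The function $\Phi_*-R\,e(Z,\cdot)$ is $3$-Lipschitz, so its oscillation is at most $6$. On that event, each minimizer $B$ of $\Phi_*$ on $\mathcal G$ therefore satisfies
$$e(Z,B)\le e(Z,B_0)+6/R\le2\delta.$$
Hence, $e(B_0,B)\le3\delta$, and (8) applies. □

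**Remark 4.1**

1. Theorems 3.2 and 4.1 give a form of convergence for whole solution collections. Each problem carries a probability measure on its $l$-minimal solutions that charges every neighbourhood of every solution. These measures depend Hölder continuously on the problem in the Wasserstein distance.

2. The upper bounds extend to any normed space and any closed convex cone when the number of decision variables is bounded. Let $F$ be Lipschitz, with nonempty values, on a compact set $X\subset\mathbb R^p$, and replace $\mathcal C$ by $\{\operatorname{cl}(F(x)+K):x\in X\}$. This space has a $t$-net $\{B_i\}$ with $O(t^{-p})$ elements. The functions $\varphi_i:=e(B_i,\cdot)$ satisfy
$$h(B,C)\le\|\varphi(B)-\varphi(C)\|_\infty+2t.$$
We may replace $V$ by $\sum_i2^{-i}e(C_i,\cdot)$, where $\{C_i\}$ is dense. The proofs of Theorems 3.1, 3.2 and 4.1 then apply with $\kappa=p+1$, and with constants depending on $F$ and $X$. We do not claim optimality in this setting.

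For convex problems and $d\ge4$, both the randomness and the logarithm can be removed. Fix a smooth function $\chi:\mathbb R^d\to[0,1]$, equal to $1$ on $4\mathbb B$ and supported in $5\mathbb B$. For $B\in\mathcal U_c$, let
$$f_B:=\chi\,\operatorname{dist}(\cdot,B)^2.$$
The gradient of $\operatorname{dist}(\cdot,B)^2$ is $2(\mathrm{id}-P_B)$, where $P_B$ is the metric projection, and so it is $2$-Lipschitz. Moreover, $\operatorname{dist}(\cdot,B)\le6$ on $5\mathbb B$. Hence, $f_B$ has a Lipschitz gradient, and $|\Delta f_B|\le\Lambda$ almost everywhere, where $\Lambda>0$ depends only on $d$. We define
$$\Phi_0(B):=\int_{\mathbb R^d}\big(|\nabla f_B|^2+3\Lambda f_B\big).\tag{9}$$

**Theorem 4.2** *Let $d\ge4$ and let $\mathcal G\in\mathfrak P_{\rm cvx}$.*

1. *The function $\Phi_0$ has a unique minimizer $B$ on $\mathcal G$, and $B\in l\text{-Min}(\mathcal G)$. For every $\mathcal G'\in\mathfrak P(\mathcal U_c)$, each minimizer $B'$ of $\Phi_0$ on $\mathcal G'$ belongs to $l\text{-Min}(\mathcal G')$, and*
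$$h(B,B')\le c\,H(\mathcal G,\mathcal G')^{2/(d+1)}.$$
2. *For every $B$ in a dense subset of $l\text{-Min}(\mathcal G)$, there exists $M_B<\infty$ such that*
$$\operatorname{dist}\big(B,\,l\text{-Min}(\mathcal G')\big)\le M_B\,H(\mathcal G,\mathcal G')^{2/(d+1)},\qquad\forall\,\mathcal G'\in\mathfrak P(\mathcal U_c).$$

*Proof* Let $\mathcal D$ be the convex set of functions $f$ supported in $5\mathbb B$, with Lipschitz gradient and $|\Delta f|\le\Lambda$ almost everywhere. Let $I(f):=\int(|\nabla f|^2+3\Lambda f)$. Integration by parts gives
$$I(f')-I(f)=\int(f'-f)\big(3\Lambda-\Delta f-\Delta f'\big),\qquad\forall\,f,f'\in\mathcal D.$$
The second factor lies between $\Lambda$ and $5\Lambda$. Hence, $I$ is strictly increasing on $\mathcal D$ for the pointwise order. Since $f_C-f_B\le12\,e(B,C)$, it follows that $\Phi_0$ is strictly $c$-monotone.

Next, we prove that
$$\int|\nabla(f_C-f_B)|^2\ge c\,h(B,C)^{(d+1)/2},\qquad\forall\,B,C\in\mathcal U_c.\tag{10}$$
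We may suppose that $r:=h(B,C)=e(B,C)>0$. Take $y,u$ as in Lemma 2.2. Let $s\in[1,2]$, $z\perp u$ and $|z|^2\le r$. As $r\le2$, the point $p=y+su+z$ belongs to $4\mathbb B$, and
$$f_C(p)-f_B(p)\ge(s+r)^2-s^2-r\ge r.$$
The hyperplane $\Pi_s:=y+su+u^\perp$ has dimension $n:=d-1\ge3$. We apply on it the Sobolev inequality $\|\nabla f\|_2^2\ge c\|f\|_{2n/(n-2)}^2$, valid for compactly supported $C^1$ functions. This yields
$$\int_{\Pi_s}|\nabla(f_C-f_B)|^2\ge c\,r^2\big(r^{n/2}\big)^{(n-2)/n}=c\,r^{(d+1)/2}.$$
Integration over $s\in[1,2]$ proves (10).

Now let $B,C,E\in\mathcal U_c$ satisfy $\frac12(B+C)\subset E$. Then
$$\operatorname{dist}(\cdot,E)\le\tfrac12\operatorname{dist}(\cdot,B)+\tfrac12\operatorname{dist}(\cdot,C),\tag{11}$$
and so $f_E\le\frac12(f_B+f_C)$. By the monotonicity of $I$, the parallelogram identity and (10),
$$\Phi_0(E)\le I\Big(\frac{f_B+f_C}2\Big)\le\frac{\Phi_0(B)+\Phi_0(C)}2-c\,h(B,C)^{(d+1)/2}.\tag{12}$$

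1. Let $B$ minimize $\Phi_0$ on $\mathcal G$ and let $C\in\mathcal G$. Since $\mathcal G$ is convex, we may take $E\in\mathcal G$ in (12). As $\Phi_0(B)\le\Phi_0(E)$, we obtain
$$\Phi_0(C)-\Phi_0(B)\ge c\,h(B,C)^{(d+1)/2}.$$
Thus, $B$ is unique and $D_{\Phi_0}(\mathcal G,\eta)\le c\eta^{2/(d+1)}$. The estimate follows from Lemma 2.1, and $l$-minimality follows from strict monotonicity.

2. Let $B_0\in l\text{-Min}(\mathcal G)$ and $\lambda>0$. The function $\Phi_0+\lambda e(B_0,\cdot)$ is strictly $(c+\lambda)$-monotone, and it satisfies (12) because of (11). By the argument of part 1, its minimizer $B_\lambda$ on $\mathcal G$ has the required property. Moreover,
$$\lambda e(B_0,B_\lambda)\le\Phi_0(B_0)-\Phi_0(B_\lambda)\le c.$$
By (8), $B_\lambda\to B_0$ as $\lambda\to\infty$. □

## 5 Optimality of the Rates

In this section, we prove lower bounds for all solution rules, whether or not they come from a scalarization. We order $\mathbb R^N$ componentwise and write $\mathbf 1:=(1,\dots,1)$. The first step embeds an ordered cube in $\mathcal C$.

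**Lemma 5.1** *There exists $\sigma>0$, depending only on $K$, with the following property. For every $N\ge1$ there exist $t_N\asymp N^{-1/(\kappa-1)}$ and a map $F$ on $[0,1]^N$, with nonempty compact values in $\mathbb B$, such that the sets $B(x):=F(x)+K$ belong to $\mathcal C$ and:*

1. *$x\le x'$ implies $B(x)\subset B(x')$;*
2. *$\sigma t_N\|x-x'\|_\infty\le h(B(x),B(x'))\le h(F(x),F(x'))\le t_N\|x-x'\|_\infty$;*
3. *if $\mathcal C=\mathcal U_c$, then the graph of $F$ is convex.*

*Proof* Since $K$ is closed and pointed, there exist a unit vector $u$ and $\sigma\in\,]0,1]$ such that $\langle u,k\rangle\ge\sigma|k|$ for all $k\in K$.

Let $\mathcal C=\mathcal U$. Choose $p_1,\dots,p_N\in u^\perp\cap\frac12\mathbb B$ with mutual distances at least $\rho\asymp N^{-1/(d-1)}$, where $\rho\le1$. Put $t=t_N:=\sigma\rho/4$, $q:=k_0/|k_0|$ and
$$F(x):=\{p_i-tx_iq:\ i=1,\dots,N\}.$$
Only the first inequality in part 2 needs a proof. For $z\perp u$ and $k\in K$,
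$$|z-k|\ge\langle u,k\rangle\ge\sigma(|z|-|z-k|),$$
and so $\operatorname{dist}(z,K)\ge\sigma|z|/2$.

Suppose that $\theta:=\|x-x'\|_\infty=x_i-x_i'$. The distance from $p_i-tx_iq$ to $p_i-tx_i'q+K$ is at least $t\theta\langle u,q\rangle\ge\sigma t\theta$. For $j\ne i$, its distance to $p_j-tx_j'q+K$ is at least $\sigma\rho/2-t=t$. Hence, $e(B(x),B(x'))\ge\sigma t\theta$.

Let $\mathcal C=\mathcal U_c$. The polar cone $\{w:\langle w,k\rangle\le0,\ \forall\,k\in K\}$ has nonempty interior. Therefore, it contains unit vectors $u_1,\dots,u_N$ with mutual distances at least $\rho\asymp N^{-1/(d-1)}$, where $\rho\le1$. Put $t=t_N:=\rho^2/9$ and
$$F(x):=\{y\in\mathbb B:\ \langle u_i,y\rangle\le1-t+tx_i,\ i=1,\dots,N\}.$$
Parts 1 and 3 are clear. The cap $\{y\in\mathbb B:\langle u_i,y\rangle\ge1-t\}$ lies within distance $\sqrt{2t}<\rho/2$ of $u_i$. Hence, the caps are disjoint, and a point of the $i$-th cap satisfies all the other constraints.

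In particular, $(1-t+tx_i)u_i\in F(x)$. Thus, the maximum of $\langle u_i,\cdot\rangle$ on $B(x)$ is $1-t+tx_i$, which proves the first inequality in part 2.

Finally, a point $y\in F(x)\setminus F(x')$ violates some constraint $i$ of $F(x')$. Its projection on the hyperplane $\langle u_i,\cdot\rangle=1-t+tx_i'$ stays in the $i$-th cap, and so belongs to $F(x')$. It lies within distance $t(x_i-x_i')$ of $y$, which proves the last inequality. □

For a compact $A\subset[0,1]^N$, parts 1 and 2 show that $B(x)\in l\text{-Min}(\mathcal F_A)$ only if $x$ is a maximal point of $A$.

**Theorem 5.1** *There exists $\varepsilon_0>0$, depending only on $d$ and $K$, with the following property. For every $\varepsilon\in\,]0,\varepsilon_0]$ and every solution rule $S$ on $\mathfrak P(\mathcal C)$, there exist finite problems $\mathcal G,\mathcal G'\subset\mathcal C$ such that $H(\mathcal G,\mathcal G')\le\varepsilon$ and*
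$$\mathbb E\,h(S(\mathcal G),S(\mathcal G'))\ge c\,\big(\varepsilon\log(1/\varepsilon)\big)^{1/\kappa}.$$

*Proof* We construct well separated points, each of which is almost dominated by many others. Then we shift them by small random amounts.

*Step 1: a directed graph.* Let $n$ be a large multiple of $4$ and let $N:=2n$. For $P\subset\{1,\dots,n\}$, with indicator vector $\mathbf 1_P$, put
$$z(P):=\mathbf 1_P-\frac{|P|}n\mathbf 1\in[-1,1]^n.$$
We consider proper subsets $P$ of even cardinality, including $\emptyset$. A *successor* of $P$ is obtained by adding two new elements, and by replacing the result with $\emptyset$ if it is the whole set. Since $z$ vanishes both at $\emptyset$ and at the whole set, each successor $P'$ satisfies $z(P')\ge z(P)-\frac2n\mathbf 1$.

If $P\ne P'$ are proper subsets, then $\mathbf 1_P-\mathbf 1_{P'}$ is a nonconstant integer vector. Hence, $\|z(P)-z(P')\|_\infty\ge1/2$.

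Let $\mathcal V$ be the set of pairs $v=(P,Q)$ of such subsets with $|P|-|Q|\equiv n/2\pmod n$. Put $z_v:=(z(P),z(Q))\in[-1,1]^N$. A successor of $v$ is obtained by taking a successor in each component, and it belongs to $\mathcal V\setminus\{v\}$. One of $P,Q$ has fewer than $n/2$ elements. Thus, every $v$ has at least $\binom{n/2}2\ge n^2/16$ successors. Moreover, $|\mathcal V|\le4^n$.

*Step 2: the feasible sets.* Let $m:=\lfloor\frac12\log_3n\rfloor$. For $a\in\{0,\dots,m\}^{\mathcal V}$, define
$$x_v(a):=\frac14z_v+\Big(\frac12+\frac{a_v}{2mn}\Big)\mathbf 1\in[0,1]^N,\qquad A(a):=\{x_v(a):v\in\mathcal V\}.$$
For all $a,b$ and $v\ne w$,
$$\|x_v(a)-x_w(b)\|_\infty\ge\frac18-\frac1{2n}\ge\frac1{16}.\tag{13}$$
If $w$ is a successor of $v$, $a_v=0$ and $a_w=m$, then $x_w(a)\ge x_v(a)$. In that case, $x_v(a)$ is not maximal in $A(a)$.

Take $F$ as in Lemma 5.1, and define a probability measure on $\mathcal V$ by
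$$\mu_a(v):=\mathbb P\big(S(\mathcal F_{A(a)})=B(x_v(a))\big).$$
Call $a$ *good* iff every $v$ has a successor $w$ with $a_w=m$. If $a$ is good, then $\mu_a$ is concentrated on $\{v:a_v\ge1\}$.

*Step 3: a random perturbation.* Consider the Markov chain on $\{0,\dots,m\}$ that moves from $i$ to $\max\{i-1,0\}$ with probability $3/4$, and to $\min\{i+1,m\}$ with probability $1/4$. It is reversible for the distribution $\pi_i$ proportional to $3^{-i}$, and $\pi_m\ge\frac23n^{-1/2}$.

Independently for each $v$, draw $a_v$ from $\pi$ and obtain $b_v$ by one step of the chain. Then $\|a-b\|_\infty\le1$, and $(a,b)$ has the same law as $(b,a)$. For large $n$, the probability that $a$ is not good is at most
$$4^n(1-\pi_m)^{n^2/16}\le4^n\exp(-n^{3/2}/24)\le\frac16.$$

Let $U:=\{v:b_v<a_v\}$, and let $\mathbb E_{a,b}$ denote expectation over $(a,b)$. By conditioning on $a$, we obtain
$$\mathbb E_{a,b}\,\mu_a(U)\ge\frac34\cdot\frac56=\frac58.$$
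By exchanging $a$ and $b$, we obtain
$$\mathbb E_{a,b}\,\mu_b(U)=\mathbb E_{a,b}\,\mu_a(\{v:b_v>a_v\})\le\frac14.$$
Hence, some realization $(a,b)$ satisfies $\mu_a(U)-\mu_b(U)\ge3/8$. Fix it, and put $\mathcal G:=\mathcal F_{A(a)}$ and $\mathcal G':=\mathcal F_{A(b)}$. With probability at least $3/8$, the rule selects different indices $v$ for these two problems. By (13) and Lemma 5.1,
$$\mathbb E\,h(S(\mathcal G),S(\mathcal G'))\ge\frac{3\sigma}{128}\,t_{2n},\qquad H(\mathcal G,\mathcal G')\le\varepsilon_n:=\frac{t_{2n}}{2mn}.$$

*Step 4: the choice of $n$.* We have $\varepsilon_n\asymp n^{-\kappa/(\kappa-1)}/\log n$. Given a small $\varepsilon$, take the least admissible $n$ with $\varepsilon_n\le\varepsilon$. Then $\varepsilon_n\asymp\varepsilon$ and $\log n\asymp\log(1/\varepsilon)$. Therefore,
$$t_{2n}^{\,\kappa}\asymp n^{-\kappa/(\kappa-1)}\asymp\varepsilon\log(1/\varepsilon),$$
which completes the proof. □

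**Theorem 5.2** *There exists $\varepsilon_0>0$, depending only on $d$ and $K$, with the following property. For every $\varepsilon\in\,]0,\varepsilon_0]$ and every solution rule $S$ on $\mathfrak P_{\rm cvx}$, there exist $\mathcal G,\mathcal G'\in\mathfrak P_{\rm cvx}$ such that $H(\mathcal G,\mathcal G')\le\varepsilon$ and*
$$\mathbb E\,h(S(\mathcal G),S(\mathcal G'))\ge c\,\varepsilon^{2/(d+1)}.$$

*Proof* Take the map $F$ of Lemma 5.1 for $\mathcal C=\mathcal U_c$, and let
$$A_0:=\Big\{x\in[0,1]^N:\sum_jx_j\le\frac N2\Big\},\qquad A_i:=\Big\{x\in[0,1]^N:\sum_{j\ne i}x_j\le\frac N2\Big\},$$
for $i=1,\dots,N$. All the corresponding problems are convex. Since $\frac N{N+2}A_i\subset A_0\subset A_i$, we have $H(\mathcal F_{A_0},\mathcal F_{A_i})\le2t_N/N$.

Write $S(\mathcal F_{A_0})=B(x)$, where $x$ is a random point of $A_0$. There exists $i$ with $\mathbb E\,x_i\le1/2$. On the other hand, every maximal point of $A_i$ has $i$-th coordinate equal to $1$. Hence,
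$$\mathbb E\,h(S(\mathcal F_{A_0}),S(\mathcal F_{A_i}))\ge\sigma t_N/2.$$
Since $t_N/N\asymp t_N^{(d+1)/2}$, it remains to take the least $N$ with $2t_N/N\le\varepsilon$. □

**Remark 5.1** In both theorems, the objective map is the same for the two problems and only the feasible set is perturbed, as in [3]. For the norm $t_N\|\cdot\|_\infty$, the map $F$ is $1$-Lipschitz and the two feasible sets are at Hausdorff distance at most $\varepsilon$. Moreover, the proofs use only the laws of the selected solutions. Hence, the same lower bounds hold for the Wasserstein distance between these laws.

By combining Theorems 3.1, 4.2, 5.1 and 5.2, we obtain the orders announced in the Introduction.

**Corollary 5.1** *Let $d\ge2$ and let $K\subset\mathbb R^d$ be a closed, convex and pointed cone with nonempty interior. For all sufficiently small $\varepsilon>0$,*
$$\omega(\mathfrak P(\mathcal U),\varepsilon)\asymp\Big(\varepsilon\log\frac1\varepsilon\Big)^{1/d},\qquad \omega(\mathfrak P(\mathcal U_c),\varepsilon)\asymp\Big(\varepsilon\log\frac1\varepsilon\Big)^{2/(d+1)}.$$
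*If $d\ge4$, then*
$$\omega(\mathfrak P_{\rm cvx},\varepsilon)\asymp\varepsilon^{2/(d+1)},$$
*and one deterministic rule attains this order for all such $\varepsilon$. If $d=2,3$, then $\omega(\mathfrak P_{\rm cvx},\varepsilon)$ lies between constant multiples of $\varepsilon^{2/(d+1)}$ and $(\varepsilon\log(1/\varepsilon))^{2/(d+1)}$.*

## 6 Conclusions

For closed collections of uniformly bounded compact values in $\mathbb R^d$, ordered by a pointed cone with nonempty interior, exact $l$-minimal solutions can be selected in a way that is both externally and internally stable. Randomization is necessary in general, and we have found the exact order of the best modulus. Convexity of the values improves the exponent from $1/d$ to $2/(d+1)$. Convexity of the problem does not improve the exponent further but, for $d\ge4$, it removes the logarithm and the need for randomization.

Three questions remain open. The first is the logarithmic gap for convex problems with $d=2,3$, where the Sobolev inequality used in Theorem 4.2 is not available. The second is whether a rule independent of $\varepsilon$ must lose a logarithmic factor, as our bound for $S_*$ does. The third concerns problems with a prescribed number of decision variables: our lower bounds use decision spaces whose dimension grows as $\varepsilon\to0$, and Remark 4.1 gives only an upper bound in that setting.
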